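# A Cubic Law for the Unlabeled Budget of Gaussian Semi-supervised Support Vector Machines in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Budgeted Semi-supervised Support Vector Machine (BS3VM) keeps at most $B_l$ labeled and $B_u$ unlabeled support vectors. Its convergence theorem leaves a gap to the optimum that is not shown to shrink as the budgets grow. We change the budget maintenance rule and determine the order of the best possible gap. Consider the Gaussian kernel and the fully connected Gaussian graph, with the dimension $d$, the ratio of the two bandwidths and the trade-off parameters fixed. On every dataset, the expected error after $T$ iterations is $O(1/T+1/B_l+1/B_u^3)$, with no assumption on the spread of the data or on eigenvalue decay. For equal bandwidths we prove that both budget exponents are optimal. If also $d\ge3$, the cubic term is optimal even with a single labeled point, and its constant must grow exponentially with $d$.

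## 1 Introduction

Labels are expensive, so many training sets contain a few labeled points and a great many unlabeled ones. Graph-based kernel methods use the latter by penalizing predictors that vary across the edges of a similarity graph [Belkin et al., 2006]. The price is that any unlabeled point may become a support vector.

Budgeted stochastic gradient descent (SGD) caps the number of support vectors, at the cost of a gap caused by the maintenance steps [Wang et al., 2012]. Le et al. [2016a] brought this idea to semi-supervised learning in BS3VM, which has separate labeled and unlabeled budgets. Their Theorem 7 assumes that each coefficient is updated a bounded number of times before its removal. It bounds the average error by $O(\log T/T)$ plus a gap formed from the maintenance probabilities and the rescaled removed coefficients. It gives no rate in $B_l$ or $B_u$.

Later work offers two routes to such a rate. First, unbudgeted SGD for the same objective has error $O(1/T)$ [Le et al., 2016b], so stopping it early gives error $O(1/B)$ with $B$ support vectors. This is the best guarantee we know of that holds for all datasets.

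Second, one can work in the span of selected points. Such methods have been analyzed for regression [Rudi et al., 2015], Lipschitz losses [Della Vecchia et al., 2020], online learning [Calandriello et al., 2017], manifold regularization [Rastogi and Sampath, 2017] and quadrature [Epperly and Moreno, 2023]. Their gains come from eigenvalue decay, which can fail even on the real line. For $2B$ distant, tight clusters of equal size, the normalized kernel matrix has $2B$ eigenvalues close to $1/(2B)$.

In this paper we show that the graph itself supplies a faster rate. In the example above, each cluster holds a fraction of order $1/B$ of the points, but a fraction of order $1/B^2$ of the edges. Its unlabeled coefficients therefore total $O(1/B^2)$, and discarding them in all clusters has squared error $O(1/B^3)$. We prove that in fixed dimension no dataset is worse.

- **Upper bound (Theorem 6).** With a new maintenance rule and fixed trade-off parameters, the error is $O(1/T+1/B_l+1/B_u)$ for every normalized kernel and every graph. For the Gaussian kernel and the fully connected graph used by BS3VM, the last term becomes $O(1/B_u^3)$ when $d$ and the bandwidth ratio are fixed.
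- **Lower bounds (Section 4).** For equal bandwidths, both exponents are optimal. With one labeled point, the worst-case gap is $B_u^{-3+o(1)}$ when $3\le d=o(\log B_u)$, and $B_u^{-1+o(1)}$ when $d/\log B_u\to\infty$.

## 2 Spectral-graph-based Semi-supervised Learning

### 2.1 Spectral Graph

The data are labeled points $(x_i,y_i)_{i\le l}$, with $y_i=\pm1$, and unlabeled points $x_{l+1},\dots,x_{l+u}$. We take $l,u\ge1$ and allow repeated points. The two index sets are called *portions*. The kernel $K$ satisfies $K(x,x)=1$ and has feature map $\Phi$. We write $\Phi_i=\Phi(x_i)$ and $w(x)=\langle w,\Phi(x)\rangle$. The graph has a nonempty edge set $\mathcal E$ with weights $\mu_{ij}\in[0,1]$.

In the **Gaussian setting**, the points lie in $\mathbb R^d$, every pair is joined unless both points are labeled, and
$$K(x,x')=e^{-\gamma\|x-x'\|^2},\qquad \mu_{ij}=e^{-\|x_i-x_j\|^2/(2\sigma^2)}.$$
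The bandwidths are **equal** if $2\sigma^2\gamma=1$. This is the configuration used by Le et al. [2016a].

### 2.2 Optimization Problem

For $C,C'>0$, BS3VM minimizes
$$J(w)=\frac12\|w\|^2+\frac Cl\sum_{i\le l}\max\{0,1-y_iw(x_i)\}+\frac{C'}{|\mathcal E|}\sum_{(i,j)\in\mathcal E}\mu_{ij}|w(x_i)-w(x_j)|.$$
Let $w^*$ be the minimizer and put $R=C+2C'$. Define the vertex weights
$$q_i'=\frac{C'}{|\mathcal E|}\sum_{j:(i,j)\in\mathcal E}\mu_{ij},\qquad q_i=q_i'+\frac Cl\,\mathbb I_{i\le l}.$$
Then $\sum_iq_i'\le2C'$ and $\sum_iq_i\le R$. Throughout, $c$ denotes a positive absolute constant whose value may change.

## 3 BS3VM with Residual Admission

### 3.1 Budgeted SGD-based Solution

Let $V_t$ be the span of the feature vectors stored before iteration $t$, and let $\Pi_t$ be the orthogonal projection onto it. The *residual* of point $i$ is $r_t(i)=\|\Phi_i-\Pi_t\Phi_i\|\le1$. The step size and averaging in Algorithm 1 follow Lacoste-Julien et al. [2012].

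**Algorithm 1.** Start with $w_1=0$ and no stored points. For $t=1,\dots,T$:

1. Draw a labeled index $i_t$ and an edge $(u_t,v_t)$ uniformly.
2. With $\alpha_t=\mathbb I[y_{i_t}w_t(x_{i_t})<1]$ and $\beta_t=-\operatorname{sign}(w_t(x_{u_t})-w_t(x_{v_t}))$, set
$$z_t=C\alpha_ty_{i_t}\Phi_{i_t}+C'\mu_{u_tv_t}\beta_t(\Phi_{u_t}-\Phi_{v_t}).$$
3. Set $w_{t+1}=\frac{t-1}{t+1}w_t+\frac2{t+1}\Pi_tz_t$.
4. Nominate $i_t$ with probability $C/R$, each of $u_t,v_t$ with probability $C'\mu_{u_tv_t}/R$, and no point otherwise.
5. If the portion of the nominee $i$ is below its budget, admit (store) $i$ with probability $r_t(i)$.

Output $\bar w_T=\frac2{T(T+1)}\sum_{t\le T}t\,w_t$.

### 3.2 Budget Maintenance Strategy

Stored points are never removed, so all iterates and all their averages respect both budgets. With an incrementally updated Cholesky factor, an iteration takes $O(B_l+B_u)$ kernel evaluations and $O((B_l+B_u)^2)$ arithmetic operations. The rule has no tuning parameter and does not use $d$.

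Its ingredients are known. Projecting updates onto the stored span is the idea of the Projectron [Orabona et al., 2008]. Admission with probability proportional to a distance goes back to Meyerson [2001]. Sampling by powers of the residual appears in Deshpande and Varadarajan [2007], in Bhaskara et al. [2019], and in randomly pivoted Cholesky [Chen et al., 2022, Epperly, 2026]. Step 5 is closest to the rejection sampler of Epperly and Moreno [2023], which uses the squared residual. The unsquared residual lets us bound the gap by the time a budget takes to fill.

### 3.3 Convergence Analysis

Proofs are given in the supplementary material. Let $P$ be a portion with budget $B_P\ge1$, and let $\tau_P$ be the iteration at which it fills if the algorithm runs indefinitely. Put $\tau_P=\infty$ if it never fills or if $B_P\ge|P|$. Define
$$\Gamma_P=R^2B_P\,\mathbb E[\tau_P^{-4}]^{1/2},\qquad \omega_t^P=\sup\Big\{\sum_{i\in P}q_i|f(x_i)|:\ f\perp V_t,\ \|f\|\le1\Big\}.$$
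We use the indices $l$ and $u$ for the two portions.

Lemma 1 shows that projection causes a bias quadratic in $\omega_t^P$. Lemma 2 controls this quantity by the filling time.

**Lemma 1.** *Let $D_t=\mathbb E\|w_t-w^*\|^2$. Then*
$$\mathbb EJ(w_t)-J(w^*)\le\frac{t-1}4D_t-\frac{t+1}4D_{t+1}+\frac{4R^2}{t+1}+\mathbb E(\omega_t^l+\omega_t^u)^2.$$

**Lemma 2.** *For each portion and each $t\ge1$, $\ \mathbb E(\omega_t^P)^2\le392R^2/t+196\,\Gamma_P$.*

Lemma 3 gives a criterion for a budget to fill slowly.

**Lemma 3.** *Let $B_P\ge10$. Suppose that some admissions to $P$ are marked as they occur, and that no run has more than $B_P/2$ unmarked ones. If each iteration produces a marked admission with conditional probability at most $p/R$, then $\Gamma_P\le70p^2/B_P$.*

The next two lemmas concern the Gaussian setting. Partition $\mathbb R^d$ into a grid of cubes of side $\gamma^{-1/2}$, called *cells*.

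**Lemma 4.** *Fix a portion $P$, and let $q_Z'$ be the sum of $q_i'$ over the points of $P$ in the cell $Z$. Then*
$$\Big(\sum_Z\sqrt{q_Z'}\Big)^2\le2C'\big(2+\sigma\sqrt{2\pi\gamma}\big)^d.$$

**Lemma 5.** *For every cell and every $\delta>0$, at most $10\cdot27^{d/2}/\delta$ points of the cell are admitted with residual larger than $\delta$.*

Together these lemmas give the main result.

**Theorem 6.** *For every dataset and every $T\ge1$, Algorithm 1 satisfies*
$$\mathbb EJ(\bar w_T)-J(w^*)\le\frac{3200R^2}T+400(\Gamma_l+\Gamma_u),$$
$$\frac1T\sum_{t=1}^T\mathbb EJ(w_t)-J(w^*)\le\frac{1600R^2(1+\log T)}T+400(\Gamma_l+\Gamma_u).$$
*A portion that fits in its budget has $\Gamma_P=0$. Each bound below holds when the budget appearing in it is at least $10$.*

*(i) For every normalized kernel and every graph, $\Gamma_l\le70R^2/B_l$ and $\Gamma_u\le280C'^2/B_u$.*

*(ii) In the Gaussian setting, with $\kappa=27(2+\sigma\sqrt{2\pi\gamma})^2$,*
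$$\Gamma_l\le c\Big(\frac{C^2}{B_l}+\frac{\kappa^dC'^2}{B_l^3}\Big),\qquad \Gamma_u\le c\,\frac{\kappa^dC'^2}{B_u^3}.$$
*For equal bandwidths, $\kappa<385$ whatever the value of $\gamma$.*

**Remark 7.** The second inequality bounds the same quantity as Theorem 7 of Le et al. [2016a], without their assumption on the number of updates. For the cost of training, take the Gaussian setting, fix $l,d,C,C'$ and $\sigma^2\gamma$, and let $B_l=l$. Error $\varepsilon$ is then reached with $O(\varepsilon^{-1/3})$ support vectors and $O(\varepsilon^{-4/3})$ kernel evaluations. The corresponding guarantees for unbudgeted SGD are $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$.

## 4 Lower Bounds

This section concerns the Gaussian setting with equal bandwidths. The bounds hold for every model within the budget, however it is computed. Proposition 8 shows that both exponents in Theorem 6(ii) are optimal.

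**Proposition 8.** *Let $d\ge1$, and consider models whose support vectors are training points.*

*(a) If $B_l\ge C$, there is a dataset on which every model with at most $B_l$ labeled support vectors has $J(w)-J(w^*)\ge C^2/(9B_l)$.*

*(b) If $B_u$ is large enough in terms of $C$ and $C'$, there is a dataset on which every model with at most $B_u$ unlabeled support vectors has $J(w)-J(w^*)\ge c\,C'^2/B_u^3$.*

Part (b) uses many labels. Theorem 9 shows that one label suffices when $d\ge3$. It also allows support vectors outside the training set, such as those created by merging.

**Theorem 9.** *Let $C_0=\min\{C,C',1\}$. Let $j\ge0$, $D$ and $B$ be integers with $4j\le D\le d-3$ and $M=\binom Dj\le B$. There is a dataset in $\mathbb R^d$ with $l=1$ on which every linear combination $w$ of $B$ vectors $\Phi(x)$, $x\in\mathbb R^d$, satisfies*
$$J(w)-J(w^*)\ge c\,C_0^2\,e^{-6j}M^2/B^3.$$

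Let $\operatorname{gap}(d,B)$ be the supremum, over datasets in $\mathbb R^d$ with $l=1$, of the least error of a model supported on the labeled point and at most $B$ unlabeled points.

**Corollary 10.** *Let $d\ge3$ and $B\ge10$. With constants depending only on $C$ and $C'$,*
$$B^{-3}\ \lesssim\ \operatorname{gap}(d,B)\ \lesssim\ \min\{B^{-1},\,385^dB^{-3}\},$$
*and $\operatorname{gap}(d,B)\gtrsim1.03^dB^{-3}$ when $B\ge2^d$. As $B\to\infty$, the gap is $B^{-3+o(1)}$ if $d/\log B\to0$, and $B^{-1+o(1)}$ if $d/\log B\to\infty$.*

## 5 Conclusion

In the Gaussian setting with equal bandwidths and fixed $d,C,C'$, the optimal worst-case gap for the BS3VM objective has order $1/B_l+1/B_u^3$. A single SGD algorithm attains it at rate $O(1/T)$.

The upper bound is for residual admission, and we do not claim it for the cheaper removal and neighbor-projection rules of BS3VM. Its constants are large, and the cubic rate necessarily disappears in high dimension. We leave open the exact base of the exponential in $d$ and the one-label rate for $d\le2$.

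# Supplementary Material

## A Proofs for the Convergence Analysis

### Proof of Lemma 1

Since $\|z_t\|\le R$, induction gives $\|w_t\|\le R$. The update is $w_{t+1}=w_t-\frac2{t+1}g_t$, where $g_t=w_t-\Pi_tz_t$ and $\|g_t\|\le2R$. Expanding the square gives
$$\mathbb E\langle g_t,w_t-w^*\rangle\le\frac{t+1}4(D_t-D_{t+1})+\frac{4R^2}{t+1}.$$

Let $\bar z_t$ be the mean of $z_t$ given the past. Then $w_t-\bar z_t\in\partial J(w_t)$. Strong convexity and $w_t\in V_t$ give
$$\langle w_t-\Pi_t\bar z_t,\,w_t-w^*\rangle\ge J(w_t)-J(w^*)+\tfrac12\|w_t-w^*\|^2-\langle(I-\Pi_t)\bar z_t,(I-\Pi_t)w^*\rangle.$$

Both $\bar z_t$ and $w^*$ have the form $\sum_ia_i\Phi_i$ with $|a_i|\le q_i$. For $w^*$ this follows from $0\in\partial J(w^*)$. The component of any such vector orthogonal to $V_t$ has norm at most $\omega_t^l+\omega_t^u$. Taking expectations and combining the two displays proves the lemma. ∎

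### Proof of Lemma 2

The case $t=1$ follows from $\omega_1^P\le R$. Let $t\ge2$ and $b=\min\{B_P,t-1\}$, and work in the finite-dimensional span of all the $\Phi_i$.

*Step 1: an identity.* When $r_s(i)>0$, put $e_s(i)=(I-\Pi_s)\Phi_i/r_s(i)$. Given the past, a point $i\in P$ is admitted at iteration $s$ with probability
$$p_s(i)=\mathbb I_{s\le\tau_P}\,q_ir_s(i)/R.$$
This also holds when $B_P\ge|P|$, since the cap can then block only stored points, whose residual is zero.

Let $\Lambda$ be the random measure on the unit sphere that puts mass $p_s(i)$ at $e_s(i)$, for all $s<t$ and $i\in P$. If $f\perp V_t$, then $|f(x_i)|=r_s(i)|\langle f,e_s(i)\rangle|$ for all $s<t$. Hence
$$\frac{\min\{t-1,\tau_P\}}R\sum_{i\in P}q_i|f(x_i)|=\int|\langle f,e\rangle|\,d\Lambda(e).\tag{1}$$

*Step 2: exponential moments.* Let $e_1,\dots,e_N$ be the directions $e_s(i)$ of the admissions to $P$ before iteration $t$. They are orthonormal and lie in $V_t$, and $N\le b$. For a fixed set $A$ of unit vectors, define
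$$L(A)=\mathbb I[e_1,\dots,e_N\notin A]\exp\Lambda(A).$$
Each iteration contributes a factor whose conditional mean has the form $(1-p)e^p\le1$. Thus $\mathbb EL(A)\le1$. In the same way, $(1-p/2)e^{p/2}\le1$ gives $\mathbb E[2^{-N}e^{|\Lambda|/2}]\le1$, where $|\Lambda|$ is the total mass.

*Step 3: a bound uniform in $f$.* We use a Gaussian shift, as in PAC-Bayesian margin bounds [Langford and Shawe-Taylor, 2002]. Let $\xi$ be a standard Gaussian vector independent of the run. For $b^{-1/2}\le\delta\le1$, put $a=\sqrt{2\log(2b\delta^2)}$ and
$$L_\delta=\mathbb E_\xi\,L(\{e:|\langle\xi,e\rangle|>a\}).$$
Then $\mathbb EL_\delta\le1$.

Fix the run and a unit vector $f\perp V_t$. The set $\Omega=\{\xi:|\langle\xi,e_k\rangle|\le a\text{ for all }k\le N\}$ is symmetric and invariant under translation along $f$. By orthonormality,
$$\mathbb P_\xi(\Omega)\ge(1-e^{-a^2/2})^b\ge e^{-1/\delta^2}.$$
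Shifting $\xi$ by $\theta f$, with $\theta=a/\delta$, gives
$$L_\delta=\mathbb E_\xi\Big[\mathbb I_\Omega\exp\Big(\Lambda\{e:|\langle\xi+\theta f,e\rangle|>a\}-\theta\langle\xi,f\rangle-\theta^2/2\Big)\Big].$$

Conditionally on $\Omega$, the vector $\xi$ is symmetric. So $\langle\xi,f\rangle$ has mean zero, and each $e$ with $|\langle f,e\rangle|>\delta$ satisfies $|\langle\xi+\theta f,e\rangle|>a$ with probability at least $1/2$. Jensen's inequality, applied conditionally on $\Omega$, yields
$$\Lambda\{e:|\langle f,e\rangle|>\delta\}\le2\log L_\delta+\frac{2+2\log(2b\delta^2)}{\delta^2}.$$
For $\delta<b^{-1/2}$, put $L_\delta=2^{-N}e^{|\Lambda|/2}$. The left side is then at most $|\Lambda|\le2\log L_\delta+2b\log2$.

Integrating over $\delta\in(0,1)$ and using the concavity of the logarithm, we obtain
$$\int|\langle f,e\rangle|\,d\Lambda\le(6+4\log2)\sqrt b+2Y,\qquad Y=\max\Big\{0,\ \log\int_0^1L_\delta\,d\delta\Big\}.$$

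*Step 4: moments.* The variable $Y$ does not depend on $f$. Markov's inequality gives $\mathbb P(Y>y)\le e^{-y}$, so $\mathbb EY^4\le24$. Therefore $X=9\sqrt b+2Y$ satisfies $(\mathbb EX^4)^{1/4}\le14\sqrt b$. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E(\omega_t^P)^2\le R^2\,\mathbb E\big[X^2\big((t-1)^{-2}+\tau_P^{-2}\big)\big]\le\frac{196R^2}{t-1}+196\,\Gamma_P.\qquad∎$$

### Proof of Lemma 3

If $p=0$, the budget never fills, so assume $p>0$. Filling requires at least $k=\lceil B_P/2\rceil\ge5$ marked admissions. Put $t_0=kR/(ep)$. For $t\le t_0$, a union bound gives
$$\mathbb P(\tau_P\le t)\le\binom{\lfloor t\rfloor}k\Big(\frac pR\Big)^k\le(t/t_0)^k\le(t/t_0)^5.$$
Thus $\mathbb E(t_0/\tau_P)^4\le1+\int_1^\infty y^{-5/4}dy=5$. It follows that $\Gamma_P\le4\sqrt5\,e^2p^2/B_P\le70p^2/B_P$. ∎

### Proof of Lemma 4

We have $|\mathcal E|=u(u-1)/2+lu\ge u(l+u)/2$. Let $P'$ be the set of all indices if $P$ is the unlabeled portion, and the set of unlabeled indices otherwise. In both cases,
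$$q_i'\le\frac{2C'}{|P||P'|}\sum_{j\in P'}e^{-\|x_i-x_j\|^2/(2\sigma^2)}\qquad(i\in P).$$
Hence $q_Z'\le2C'p_Zm_Z$, where $p_Z$ is the fraction of $P$ lying in $Z$ and
$$m_Z=\frac1{|P'|}\sum_{j\in P'}\sup_{x\in Z}e^{-\|x-x_j\|^2/(2\sigma^2)}.$$

For fixed $j$, the sum of these suprema over all cells factorizes over coordinates. In one coordinate, the interval containing the coordinate of $x_j$ contributes $1$. The other intervals contribute the values of a Gaussian function on a grid of spacing $\gamma^{-1/2}$, which total at most $1+\sigma\sqrt{2\pi\gamma}$. So $\sum_Zm_Z\le(2+\sigma\sqrt{2\pi\gamma})^d$. Since $\sum_Zp_Z=1$, the Cauchy–Schwarz inequality finishes the proof. ∎

### Proof of Lemma 5

We use a log-determinant count of the kind familiar from Srinivas et al. [2010]. Rescale and translate so that $\gamma=1$ and the cell lies in $[-\frac12,\frac12]^d$. The kernel has a feature map with coordinates
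$$\Phi(x)_\alpha=e^{-\|x\|^2}(\sqrt2x)^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d.$$
On the cell, $\Phi(x)_\alpha^2\le2^{-|\alpha|}/\alpha!$.

Let $h_1,\dots,h_n$ be the feature vectors of the admissions in question, in order, divided by $\delta$. Each is at distance more than $1$ from the span of its predecessors. The operator $(I+\sum_{i<k}h_ih_i^{\mathsf T})^{-1}$ dominates the projection onto the orthogonal complement of that span. Therefore
$$\det\Big(I+\sum_kh_kh_k^{\mathsf T}\Big)=\prod_k\Big(1+h_k^{\mathsf T}\big(I+\textstyle\sum_{i<k}h_ih_i^{\mathsf T}\big)^{-1}h_k\Big)\ge2^n.$$

Apply Hadamard's inequality on finitely many coordinates and pass to the limit. Using $\log(1+y)\le3y^{1/3}$ and $\sum_{k\ge0}(2^kk!)^{-1/3}<3$, we get
$$n\log2\le\sum_\alpha\log\Big(1+\frac{n\,2^{-|\alpha|}}{\delta^2\alpha!}\Big)\le3\,(n/\delta^2)^{1/3}\,3^d.$$
Hence $n\le(3/\log2)^{3/2}\,27^{d/2}/\delta\le10\cdot27^{d/2}/\delta$. ∎

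### Proof of Theorem 6

Lemmas 1 and 2 give
$$\mathbb EJ(w_t)-J(w^*)\le\frac{t-1}4D_t-\frac{t+1}4D_{t+1}+\frac{1572R^2}t+392(\Gamma_l+\Gamma_u).$$
Multiply by $t$ and sum. The distance terms telescope, and convexity of $J$ gives the first inequality. For the second, use $-(t+1)D_{t+1}\le-tD_{t+1}$ and sum without weights.

For (i), mark every admission and apply Lemma 3 with $p=\sum_{i\in P}q_i$.

For (ii), fix $P$ and put $A=10\cdot27^{d/2}$ and $S=\sum_Z\sqrt{q_Z'}$. Give each cell occupied by $P$ the threshold
$$\delta_Z=\frac{2AS}{B_P\sqrt{q_Z'}}.$$
Mark an admission if the point was nominated in the role of $i_t$, or if its residual is at most the threshold of its cell. By Lemma 5, at most $\sum_ZA/\delta_Z=B_P/2$ admissions are unmarked. A marked admission has conditional probability at most $p/R$, where
$$p=C\,\mathbb I_{P\text{ labeled}}+\sum_Zq_Z'\delta_Z=C\,\mathbb I_{P\text{ labeled}}+\frac{2AS^2}{B_P}.$$
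Lemma 4 gives $2AS^2\le40\kappa^{d/2}C'$, and Lemma 3 completes the proof. ∎

## B Proofs for the Lower Bounds

Rescale so that the kernel and the edge weights both equal $e^{-\|x-x'\|^2}$. We use two standard facts. First, $J(w)-J(w^*)\ge\frac12\|w-w^*\|^2$. Second, if finite convex functions on a Euclidean space converge pointwise to a strongly convex function, then their minimizers converge. We apply the second fact to $J$ as a function of the coefficients at the distinct data locations.

### Proof of Proposition 8

(a) Take $l=2B_l$ points labeled $+1$ and one unlabeled point, and let all mutual distances tend to infinity. The Gram matrix tends to the identity and the graph term vanishes. Each optimal labeled coefficient therefore tends to $\min\{C/l,1\}=C/l$. A model within the budget omits at least $B_l$ of them, so its error is at least $C^2/(8B_l)-o(1)$.

(b) On a line, take the pattern consisting of a point labeled $+1$ at $0$ and $n$ unlabeled points at each of $1$ and $2$. Use $m=2B_u$ translates of it, and let $n$ and the separations tend to infinity. Since $|\mathcal E|\sim2m^2n^2$, the limiting objective is a sum of $m$ separate copies of
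$$\tfrac12\|w\|^2+\tfrac Cm\max\{0,1-w(0)\}+\beta|w(1)-w(2)|,\qquad\beta=\frac{C'}{2em^2}.$$
For large $m$, the vector $w=\frac Cm\Phi(0)-\beta(\Phi(1)-\Phi(2))$ has $w(0)<1$ and $w(1)>w(2)$, so it is the minimizer.

The limiting Gram matrix has least eigenvalue at least $1-2/e>1/4$. A model within the budget omits at least $3B_u$ of the $4B_u$ unlabeled locations. Its error is thus at least $\frac38B_u\beta^2-o(1)$, which proves the claim. ∎

### Proof of Theorem 9

We build a dataset on which the graph term spreads the influence of one label evenly over many locations. Two neighboring clusters of mass $p$ can carry a flow of order $p^2$, so a flow costs its square root in mass. In three dimensions, a dyadic tree reaches $m$ sites at cost $O(m)$. This tree is a classical construction in branched transport [Xia, 2003].

*Step 1: the tree.* Let $m=8^k$ be the least power of $8$ with $mM\ge4B$. Then $k\ge1$ and $mM<32B$. Let $Q=\{0,\dots,2^k-1\}^3$. Let $\mathcal A$ consist of $Q$ and the trunk $\{(-i,0,0):1\le i\le k+2\}$, whose end is $o=(-k-2,0,0)$. Then $m\le|\mathcal A|\le2m$.

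Join each $a\in Q$ to $o$ as follows. Round its coordinates down to multiples of $2,4,\dots,2^k$ in turn. Connect successive roundings by lattice steps, decreasing the three coordinates in order. Then follow the trunk. Let $N_a$ count the paths through $a$, so that $N_a=m$ on the trunk and at the origin.

At level $i=0,\dots,k-1$ there are $m/8^i$ connecting segments. Each has at most $4\cdot2^i$ sites and is shared by $8^i$ paths. Subadditivity of the square root gives
$$\sum_{a\in\mathcal A}\lceil\sqrt{N_a}\,\rceil\le4m\sum_{i\ge0}2^{-i/2}+(k+2)\sqrt m+2m\le18m.$$
Let $(p_a)$ be the probability vector proportional to $\lceil\sqrt{N_a}\,\rceil$. Then
$$\min\{N_a,N_{a'}\}\le324\,m^2p_ap_{a'}.\tag{2}$$

*Step 2: the dataset.* If $j=0$, take $D=0$ and $\varepsilon=0$. Otherwise put $\varepsilon=j/D\le1/4$. Let $\mathcal Z=\{\pm s\}^D$, where $e^{-2s^2}=1-2\varepsilon$. For every $z\in\mathcal Z$, the average of $K(z,z')$ over $z'\in\mathcal Z$ is
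$$\bar\mu=(1-2\varepsilon+2\varepsilon^2)^D\ge e^{-2j}.$$
Also $\zeta:=K(0,z)=(1-2\varepsilon)^{D/2}\ge\bar\mu$, because $\sqrt y\ge(1+y^2)/2$ on $[\frac12,1]$.

Place $n\lceil\sqrt{N_a}\,\rceil$ unlabeled points at $(4a,z)$ for each $a\in\mathcal A$ and $z\in\mathcal Z$. Place one point with label $+1$ at $x_0=(4o-(\rho,0,0),\,0)$, with $\rho\ge0$ chosen below. Any remaining coordinates are zero.

Put $G_{aa'}=e^{-16\|a-a'\|^2}$. As $n\to\infty$, the edges at $x_0$ become negligible and $J$ tends to
$$J_\infty(w)=\tfrac12\|w\|^2+C\max\{0,1-w(x_0)\}+F(w),$$
$$F(w)=C'4^{-D}\sum_{a,a',z,z'}p_ap_{a'}G_{aa'}K(z,z')\,|w(4a,z)-w(4a',z')|.$$

*Step 3: a candidate minimizer.* Factorizing over coordinates gives
$$\sum_{a\in\mathbb Z^3\setminus\{0\}}8^{\|a\|_1}e^{-8\|a\|^2}<\tfrac1{50}.\tag{3}$$
So $G-I$ has operator norm at most $1/50$ in $\ell_1$, in $\ell_\infty$, and in the weighted norm $\max_a8^{\|a-o\|_1}|h_a|$.

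Put $v_a=K(x_0,(4a,z))/(\zeta e^{-\rho^2})$, which does not depend on $z$. Since $o$ has the smallest first coordinate in $\mathcal A$, we have $v_o=1$ and $0<v_a\le G_{ao}$. Let $g=G^{-1}\mathbf 1$ and $h=G^{-1}v$. The Neumann series gives
$$0.97\le g_a\le1.03,\qquad\|h\|_1\le1.05,\qquad|h_a|\le2\cdot8^{-\|a-o\|_1}.$$
In particular, $|h_a|\le1/(32m)$ on $Q$. The ratio $\beta=g^{\mathsf T}v/g^{\mathsf T}\mathbf 1$ lies in $[0.45/m,\,1.1/m]$. Hence $\chi=\beta g-h$ satisfies
$$\sum_a\chi_a=0,\qquad G\chi+v=\beta\mathbf 1,\qquad\|\chi\|_1\le3,\qquad\frac1{3m}\le\chi_a\le\frac3m\quad(a\in Q).\tag{4}$$

Let $\bar\Phi_a=2^{-D}\sum_z\Phi(4a,z)$. For $\alpha>0$, define
$$w^\circ=\alpha\Phi(x_0)+\theta\sum_a\chi_a\bar\Phi_a,\qquad\theta=\alpha\zeta e^{-\rho^2}/\bar\mu.$$
By (4), $w^\circ$ takes the value $\theta\bar\mu\beta>0$ at every unlabeled point.

Let $\Pi$ be the orthogonal projection onto the functions that are constant on the unlabeled points. Since $\sum_a\chi_a=0$, the second term of $w^\circ$ is orthogonal to this subspace. Thus $w^\circ=\alpha\Pi\Phi(x_0)$ and $w^\circ(x_0)=\alpha\|\Pi\Phi(x_0)\|^2$. Choose
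$$\alpha=\min\{C,\ \|\Pi\Phi(x_0)\|^{-2}\}.$$
Then $-\alpha\Phi(x_0)$ is a subgradient of the hinge term at $w^\circ$.

The resulting $\theta$ is continuous in $\rho$, is at least $\min\{C,1\}$ at $\rho=0$, and tends to $0$ as $\rho\to\infty$. We may therefore choose $\rho$ so that
$$\theta=\frac{e^{-16}C_0\bar\mu}{486\,m}.\tag{5}$$

*Step 4: optimality.* Write $\sum_a\chi_a\bar\Phi_a=\sum_a\chi_a(\bar\Phi_a-\bar\Phi_o)$ and telescope each term along its path to $o$. Trunk sites use the trunk. By (4), the total coefficient on a lattice edge $\{a,a'\}$ is at most $\frac3m\min\{N_a,N_{a'}\}$ in absolute value. By (2) and (5), every $w$ satisfies
$$\Big|\Big\langle w,\theta\sum_a\chi_a\bar\Phi_a\Big\rangle\Big|\le2e^{-16}C'\bar\mu\sum_{\{a,a'\}:\,\|a-a'\|=1}p_ap_{a'}|\langle w,\bar\Phi_a-\bar\Phi_{a'}\rangle|\le F(w).$$
The last inequality uses
$$\bar\mu\langle w,\bar\Phi_a-\bar\Phi_{a'}\rangle=4^{-D}\sum_{z,z'}K(z,z')\big(w(4a,z)-w(4a',z')\big).$$
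Since $F(w^\circ)=0$, it follows that $-\theta\sum_a\chi_a\bar\Phi_a\in\partial F(w^\circ)$. Together with Step 3, this gives $0\in\partial J_\infty(w^\circ)$.

*Step 5: a rank bound.* The following argument is a Gaussian analogue of the catalecticant bound for sums of powers [Iarrobino and Kanev, 1999]. Let $\varphi$ be a feature map of $e^{-\|x-x'\|^2/2}$. The map $\Phi(x)\mapsto\varphi(x)\varphi(x)^{\mathsf T}$ preserves inner products, so it extends to a linear isometry into the Hilbert–Schmidt operators. If $w$ has $B$ support vectors, the image of $w-\alpha\Phi(x_0)$ has rank at most $B+1\le mM/2$.

The image of $w^\circ-\alpha\Phi(x_0)$ is the tensor product of
$$\theta\sum_a\chi_a\varphi(4a)\varphi(4a)^{\mathsf T}\qquad\text{and}\qquad2^{-D}\sum_z\varphi(z)\varphi(z)^{\mathsf T}.$$
By (3), the Gram matrix of the vectors $\varphi(4a)$ has least eigenvalue at least $0.98$. By (4), the first factor therefore has at least $m$ singular values of size at least $\theta/(4m)$.

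The second factor is the $D$-th tensor power of an operator with eigenvalues $1-\varepsilon$ and $\varepsilon$. It has the eigenvalue $\lambda=\varepsilon^j(1-\varepsilon)^{D-j}$ with multiplicity $M$. For $j\ge1$, the bound $M\ge(D/j)^j$ gives $M\lambda\ge(1-\varepsilon)^{D-j}\ge e^{-j}$. For $j=0$ we have $M\lambda=1$.

The product thus has at least $mM$ singular values of size at least $\theta\lambda/(4m)$. By the Eckart–Young theorem, the squared error of a rank-$r$ approximation is at least the sum of the squared singular values after the $r$-th. With (5), this gives
$$\|w-w^\circ\|^2\ge\frac{mM}2\Big(\frac{\theta\lambda}{4m}\Big)^2=c\,C_0^2\,\frac{\bar\mu^2(M\lambda)^2M^2}{(mM)^3}\ge c\,C_0^2\,\frac{e^{-6j}M^2}{B^3}.$$
This bound is uniform in $w$, and $w^*\to w^\circ$ as $n\to\infty$. A large finite $n$ gives the required dataset. ∎

### Proof of Corollary 10

The upper bounds follow from Theorem 6 with $B_l=l=1$ and $T\to\infty$. For the lower bounds, apply Theorem 9 with $B+1$ support vectors.

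Taking $j=D=0$ gives $\operatorname{gap}(d,B)\gtrsim B^{-3}$. With the upper bound, this settles the case $d/\log B\to0$.

If $B\ge2^d$, take $j=\lfloor(d-3)/55\rfloor$ and $D=55j$. Then $e^{4j}\le55^j\le M\le2^d\le B$, so $e^{-6j}M^2\ge e^{2j}\ge c\cdot1.03^d$.

If $d/\log B\to\infty$, fix $0<\eta<1/4$ and take $j=\lceil\eta\log B\rceil$. For large $B$ we have $\binom{4j}j\le B\le\binom{d-3}j$. For $D\ge4j$, increasing $D$ by one at most doubles $\binom Dj$. Hence some $D\in[4j,d-3]$ has $B/2\le M\le B$. This gives $\operatorname{gap}(d,B)\gtrsim B^{-1-6\eta}$, and $\eta$ can be taken arbitrarily small. ∎
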